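# Competitive Equilibrium with Chores and Equal Incomes: A Homotheticity Dichotomy for Convex Disutilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which disutility functions allow a competitive equilibrium with equal incomes (CEEI) for divisible chores to be approximated efficiently. An FPTAS is known for 1-homogeneous disutilities, and PPAD-hardness is known for separable piecewise-linear ones. We prove that, in two general classes of markets, *every* departure from homotheticity is PPAD-hard. Our disutility functions are continuous, convex and nondecreasing, and vanish exactly at the empty bundle. They need not be smooth.

- Fix such a function $f$, and let agent $i$ have disutility $f(A_ix)$ for a nonnegative matrix $A_i$ with no zero column. If $f$ is not homothetic, CEEI is PPAD-hard even with a constant error (depending on $f$) in clearing and earnings, and an inverse-polynomial error in optimality. If $f$ is homothetic and given by a value oracle, known methods give an FPTAS.
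- The same dichotomy holds, with all errors inverse-polynomial, when each agent is linear or uses one fixed symmetric functional form with her own coefficients.

In particular, assuming PPAD $\ne$ P, markets of linear agents and agents with disutility $\sum_j\psi(a_{ij}x_j)$, for a fixed efficiently computable $\psi$, admit an FPTAS exactly when $\psi$ is a power function.

## 1 Introduction

Competitive equilibrium (CE) with equal incomes is a standard rule for dividing items fairly and efficiently. When the items are chores, each chore carries a payment. Every agent must earn one dollar and does so in the way she dislikes least, and the payments are set so that all chores get done.

Preferences are *homothetic* if scaling two bundles by the same factor never changes which one is preferred. Linear and CES disutilities are homothetic. An agent who tires of lifting faster than she tires of paperwork is not, since her preferred mix of chores depends on her workload.

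**CE with goods.** For homogeneous concave utilities, the equilibria of a Fisher market solve Eisenberg's convex program [Eis61]. Good behavior extends well beyond this case. A bound on the curvature of the utilities already gives the law of demand, and hence unique equilibrium prices [MP78]. For separable piecewise-linear utilities the problem is PPAD-hard [CT09], even with a constant clearing error [DFHM24].

**CE with chores.** Here even linear disutilities can give many isolated equilibria [BMSY17]. Nevertheless, Boodaghians, Chaudhury and Mehta [BCM22] found an FPTAS for well-behaved 1-homogeneous disutilities. Chaudhury, Garg, McGlaughlin and Mehta [CGMM22] gave a combinatorial FPTAS for the linear case, with the product of disutilities as its potential. They also proved that the linear exchange model, where incomes depend on prices, is PPAD-hard to approximate. With fixed incomes, PPAD-hardness is known for separable piecewise-linear disutilities [CGMM21].

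These results leave the boundary open. The piecewise-linear hardness uses functions chosen by the reduction, and says nothing about a given model of fatigue such as $\sum_j(x_j+x_j^2)$. As with goods, one might expect mildly non-homothetic preferences to remain tractable. We show that they do not.

A *disutility function* is a continuous, convex, nondecreasing function $f:\mathbb R^k_{\ge0}\to\mathbb R_{\ge0}$ whose only zero is the origin. Let $\mathcal M(f)$ be the class of markets in which every agent $i$ has disutility $f(A_ix)$, where $A_i$ is a nonnegative rational matrix with no zero column. This is Lancaster's model of characteristics [Lan66]: chores cause $k$ kinds of burden, and $f$ aggregates them.

In an $(\varepsilon,\delta)$-CEEI, clearing and earnings have error at most $\varepsilon$, and bundles are optimal up to $\delta$ dollars (Definition 4). The number of agents is $n$.

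**Theorem 1.** *Fix a disutility function $f$.*

*(a) If $f$ is homothetic and given by a value oracle, an $(\varepsilon,\delta)$-CEEI of a market in $\mathcal M(f)$ can be computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

*(b) If $f$ is not homothetic, there is a constant $\varepsilon=\varepsilon(f)>0$ such that computing an $(\varepsilon,\varepsilon^2/n)$-CEEI in $\mathcal M(f)$ is PPAD-hard.*

Our second theorem shows that the boundary is the same when agents may only rescale chores. A *symmetric family* $F=(F_m)_{m\ge1}$ consists of permutation-invariant disutility functions $F_m$ of $m$ variables with $F_{m+1}(x,0)=F_m(x)$. It is homothetic if every $F_m$ is. Let $\mathcal S(F)$ be the class of markets in which each agent is linear or has disutility $F_m(a_{i1}x_1,\dots,a_{im}x_m)$. All coefficients are positive rationals.

**Theorem 2.** *Fix a symmetric family $F$.*

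*(a) If $F$ is homothetic and given by a value oracle, the conclusion of Theorem 1(a) holds for $\mathcal S(F)$.*

*(b) If $F$ is not homothetic, computing a $(1/n,1/n^3)$-CEEI in $\mathcal S(F)$ is PPAD-hard.*

**Corollary 3.** *Let $F_m(x)=\sum_j\psi(x_j)$ for a one-variable disutility function $\psi$. Then case (a) of Theorem 2 applies if $\psi(t)=ct^\rho$ for some $c>0$ and $\rho\ge1$. Case (b) applies to every other $\psi$.*

The contribution is part (b) of each theorem, which needs no smoothness or computability assumption. Part (a) is essentially known [BCM22, CKMN24]. We include a short proof so that both halves use the same notion of approximation.

**Organization of the rest of the paper.** Section 2 gives the model and the main ideas. Section 3 discusses applications and related work. Section 4 contains the algorithm, and Section 5 the hardness proofs.

## 2 Model and Technical Overview

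There are $n$ agents and $m$ divisible chores. Chore $j$ has rational supply $s_j>0$, and agent $i$ has a disutility function $D_i$. Both of our classes are closed under changing the units of chores, so supplies may be normalized to one. We write $a\circ x$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. We apply $\exp$ and $\log$ coordinatewise.

A disutility function satisfies $f(tx)\le tf(x)$ for $t\in[0,1]$, so it is strictly increasing and unbounded along rays. Its sublevel sets $K_c=\{x:f(x)\le c\}$ are compact, convex and down-closed. We call $f$ *homothetic* if the sets $K_c$ with $c>0$ are dilates of one another. Equivalently, $f$ is an increasing transformation of a 1-homogeneous function.

**Definition 4.** Prices $p\ge0$ and bundles $x_1,\dots,x_n$ form an *$(\varepsilon,\delta)$-CEEI* if the following hold.

1. **Clearing.** $|\sum_ix_{ij}-s_j|\le\varepsilon s_j$ for every chore $j$.
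2. **Earning.** $|p\cdot x_i-1|\le\varepsilon$ for every agent $i$.
3. **Optimality.** If $D_i(y)\le D_i(x_i)$, then $p\cdot y\le p\cdot x_i+\delta$.

For $\delta=0$, the third condition says that $x_i$ minimizes $D_i$ among bundles that earn at least as much. The notion in [CGMM22] requires exact clearing and $\delta=0$, so our hardness results cover it. Definition 4 depends only on preferences. Hence $\mathcal M(f)$ contains all linear agents with positive rational coefficients $d$, through the matrices $\mathbf 1d^T$.

An exact CEEI always exists. Apply the Gale–Nikaido–Debreu lemma to supply minus demand on $\{p\ge0:p\cdot s=n\}$. It gives optimal bundles that cover every chore, with excess only on chores of price zero, and this excess can be discarded.

### 2.1 Homothetic Disutilities

A homothetic agent has a *wage* $w_i(p)$, the most she can earn at disutility one. The money she earns on the various chores is a subgradient of $\log w_i$ with respect to log-prices. Thus the market has the potential $\sum_i\log w_i(p)$, which is the price version of the product of disutilities in [CGMM22]. Section 4 descends this potential.

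### 2.2 Non-Homothetic Disutilities

We encode each player of a polymatrix game by a chore $v$ whose price, relative to a reference chore, is $1+\xi_v$ with $|\xi_v|\le\eta$. We want the money earned on $v$, minus the value of its supply, to be a prescribed affine function of the *other* prices. There are three steps.

**Cancelling own-price effects.** Raising $p_v$ raises the value of the supply of $v$. It also attracts linear agents to $v$. With suitably spaced indifference points, the two effects cancel across the whole price interval. A small imbalance then pushes $\xi_v$ to an endpoint, as in a best response. This step is special to chores, since raising the price of a good drives linear buyers away.

**Creating asymmetric effects.** A potential forces the effect of $\xi_u$ on $v$ to equal the effect of $\xi_v$ on $u$. Every non-homothetic $f$ violates this symmetry somewhere. Its demand may be set-valued and discontinuous, so we average over rescaled copies of $f$. A fixed finite group of copies has nearly smooth demand with an asymmetric Jacobian. Such groups produce the payoff matrix of the game, plus an unwanted symmetric matrix.

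**Cancelling the symmetric matrix.** Linear agents treat chores as substitutes, which gives symmetric effects of negative sign. The positive sign needs another source. For Theorem 1, convexity and non-homotheticity together yield an agent who treats two chores as complements. For Theorem 2, we use Walras' law. Total earnings are fixed, so raising one relative price slightly lowers all other prices. This couples all pairs of chores, and linear agents remove the coupling wherever it is unwanted.

## 3 Applications and Further Related Work

Suppose chores cost time $y_1$ and effort $y_2$. Theorem 1 gives an FPTAS when these are aggregated by a monotone norm with a value oracle. It gives constant-error hardness for $y_1+y_2+\max(0,y_1-1)$, where overtime counts double. It does the same for $y_1+y_2+\lambda y_1^2$, however small the fixed $\lambda>0$ is.

*Proof of Corollary 3.* Powers are homothetic. Conversely, if $F$ is homothetic, the means $\psi^{-1}(\frac1m\sum_j\psi(x_j))$ are 1-homogeneous for all $m$. By continuity, so are all weighted $\psi$-means. By [HLP52, Theorem 84], $\psi$ is then an affine function of a power or of the logarithm. Convexity, continuity at zero and $\psi(0)=0$ leave only $ct^\rho$ with $\rho\ge1$. ∎

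The closest general hardness theorem is due to Chen, Paparas and Yannakakis [CPY17]. It concerns exchange markets with goods and inverse-polynomial error. It assumes that the utility family generates a market with non-monotone excess demand, together with a computability condition. Price regulation by linear agents comes from this line of work [CDDT09, CT09, CPY17], and is used for chores in [CGMM22].

The price potential for linear chores is from [CKMN24], and was extended to homogeneous disutilities in [TZ25, CKMN25]. Exact equilibrium for linear chores with general earning requirements is CLS-complete [LMTYZ26, KMN26]. The reduction in [LMTYZ26] uses a reference chore, obtains quadratic terms from the normalization of prices, and corrects them with pairwise gadgets. Our use of Walras' law in Section 5.6 follows the same principle, with different gadgets.

For smooth demand for goods, the link between homotheticity and a symmetric demand Jacobian is classical [CM76]. Averaging over rescaled preferences is also a classical device [Gra92].

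We leave open whether Theorem 2(b) holds for constant $\varepsilon$, and whether Theorem 1(b) holds for constant $\delta$.

## 4 Algorithm for Homothetic Disutilities

We prove Theorems 1(a) and 2(a). The iteration is a form of the greedy Frank–Wolfe method of [CKMN24].

Assume unit supplies and $\varepsilon,\delta\le1$. Let $K^i=\{x:D_i(x)\le1\}$. Every $D_i$ is homothetic, so every dilate of $K^i$ is a sublevel set of $D_i$. We have $[0,2^{-b}]^m\subseteq K^i\subseteq[0,2^b]^m$ for some $b$ polynomial in the input size. For $\mathcal S(F)$ this follows from $F_1(\max_jx_j)\le F_m(x)\le F_1(\sum_jx_j)$.

The value oracle gives a weak membership oracle for $K^i$. So the convex programs below can be solved to accuracy $\gamma$ in time polynomial in the input size and $\log(1/\gamma)$ [GLS88]. Put

$$P=\Big\{p\ge0:\sum_jp_j=n\Big\},\qquad w_i(p)=\max_{x\in K^i}p\cdot x,\qquad \gamma=\min\Big(\frac\delta3,\frac{\varepsilon^2}{256n}\Big).$$

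**One iteration.** Given $\bar p\in P$, choose numbers $\beta_i\in[w_i(\bar p),(1+\gamma)w_i(\bar p)]$ of polynomial bit length. By the minimax theorem,

$$\min_{p\in P}\sum_i\frac{w_i(p)}{\beta_i}=\max_{x_i\in K^i/\beta_i}\ n\min_j\sum_ix_{ij}.$$

The common value is at most $n$. Compute feasible solutions $p$ and $(x_i)$ that are optimal within $\gamma$. Put $\omega_i=w_i(p)/\beta_i$ and $\lambda=\min_j\sum_ix_{ij}$. Decrease the bundles until $\sum_ix_{ij}=\lambda$ for every $j$. Then $p\cdot x_i\le\omega_i$ and $\sum_ip\cdot x_i=n\lambda\ge\sum_i\omega_i-2\gamma$. Therefore

$$\omega_i-2\gamma\le p\cdot x_i\le\omega_i\qquad\text{for all }i.$$

If $|\omega_i-1|\le\varepsilon/4$ for all $i$, return $p$ and the bundles $x_i/\lambda$. Otherwise, repeat with $\bar p=p$.

**Correctness.** The output clears exactly. Each $p\cdot x_i$, and hence their average $\lambda$, lies in $[1-0.26\varepsilon,\,1+0.25\varepsilon]$. This gives the earning condition. A bundle no worse than $x_i/\lambda$ lies in $K^i/(\lambda\beta_i)$, so it earns at most $\omega_i/\lambda\le p\cdot x_i/\lambda+3\gamma$. This gives optimality.

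**Convergence.** Let $\Phi=\sum_i\log w_i$. We have $\sum_i(\omega_i-1)\le\gamma$ and $\log t\le t-1$. When $|t-1|\ge\varepsilon/4$, the last inequality has slack at least $\varepsilon^2/64$. So an iteration that does not stop satisfies

$$\Phi(p)-\Phi(\bar p)\le n\gamma+\sum_i\log\omega_i\le(n+1)\gamma-\frac{\varepsilon^2}{64}\le-\frac{\varepsilon^2}{128}.$$

Since $n2^{-b}\le w_i\le n2^b$ on $P$, there are $O(nb/\varepsilon^2)$ iterations. ∎

## 5 PPAD-Hardness for Non-Homothetic Disutilities

We reduce from the following problem.

**Problem (Polymatrix Game).**

**Given:** A graph of maximum degree three on a set $V$, and rationals $b_v,W_{vu}\in[-1,1]$, with $W_{vu}=0$ unless $u$ and $v$ are adjacent. Let $\Pi_v(z)=b_v+\sum_uW_{vu}z_u$.

**Find:** A vector $z\in[-1,1]^V$ such that, for all $v$,

$$\Pi_v(z)>\mu\implies z_v=-1,\qquad \Pi_v(z)<-\mu\implies z_v=1.$$

This problem is PPAD-hard for some constant $\mu>0$, because finding a constant-error well-supported Nash equilibrium in two-action polymatrix games of degree three is PPAD-hard [Rub18, DFHM22]. Player $v$ plays her second action with probability $(1+z_v)/2$, and $\Pi_v$ is the payoff advantage of her first action.

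Fix a non-homothetic disutility function $f$ of $k$ variables. For Theorem 2, take $f=F_k$ for a suitable $k$. The reduction uses finitely many rational constants that depend on $f$. These are hardwired, and $f$ is never evaluated.

### 5.1 Consequences of Non-Homotheticity

For $p>0$, call $x$ an *$\alpha$-response* of $f$ at $p$ if $|p\cdot x-1|\le\alpha$, and $p\cdot y\le p\cdot x+\alpha$ whenever $f(y)\le f(x)$. Let $X(p)$ be the set of $0$-responses. These are the minimizers of $f$ subject to $p\cdot x\ge1$. Call $p$ *regular* if $X(p)$ is a singleton.

**Lemma 5.** *Let $f^\ell\to f$ be disutility functions converging uniformly on compact sets. Let $p^\ell\to p>0$ and $\alpha_\ell\to0$. If $x^\ell$ is an $\alpha_\ell$-response of $f^\ell$ at $p^\ell$, then $(x^\ell)$ is bounded and its limit points are $0$-responses of $f$ at $p$. Here $f$ may be any disutility function.*

*Proof.* Boundedness follows from $p^\ell\cdot x^\ell\to1$. Pass to a subsequence converging to $x$, so that $p\cdot x=1$. If $f(y)\le f(x)$ and $0<t<1$, then $f(ty)<f(x)$. Hence $f^\ell(ty)\le f^\ell(x^\ell)$ for large $\ell$. In the limit, $t\,p\cdot y\le1$. Now let $t\to1$. ∎

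For $c>0$, define $R(p,c)=\max_{x\in K_c}p\cdot x$. This function is convex and 1-homogeneous in $p$. It is concave in $c$, because $f$ is convex. For $p>0$, the definitions give

$$X\big(p/R(p,c)\big)=\operatorname*{argmax}_{x\in K_c}\,p\cdot x.\tag{1}$$

This set is a singleton exactly when $R(\cdot,c)$ is differentiable at $p$. Its element is then the gradient.

**Lemma 6.** *Almost every $p>0$ is regular.*

*Proof.* Let $Z$ be the Borel set of pairs $(\theta,c)$, with $\theta$ in the open unit simplex, for which $R(\cdot,c)$ is not differentiable at $\theta$. By convexity, homogeneity and Fubini's theorem, $Z$ is null. By (1), the non-regular prices lie in the image of $Z$ under $(\theta,c)\mapsto\theta/R(\theta,c)$. Finite convex-concave functions are locally Lipschitz. So this is a locally Lipschitz map between $k$-dimensional domains, and it preserves null sets. ∎

When $X(\exp q)=\{x\}$, let $\sigma(q)=\exp(q)\circ x$ be the vector of money earned on each chore. Its coordinates sum to one. By Lemmas 5 and 6, $\sigma$ is defined almost everywhere and is continuous on its domain.

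**Lemma 7 (Asymmetry).** *There are a smooth, compactly supported probability density $\varphi$ and a point $q^*$ such that the Jacobian $J$ of the convolution $g=\sigma*\varphi$ at $q^*$ is not symmetric.*

*Proof.* The functions $\rho_c(q)=\log R(\exp q,c)$ are Lipschitz. A compact, convex, down-closed set is determined by its support function at positive prices. So if $\rho_c-\rho_{c'}$ is constant, then $K_c$ and $K_{c'}$ are dilates. Since $f$ is not homothetic, there are $c,c'$ and a point $q$ at which $\rho_c$ and $\rho_{c'}$ are differentiable with different gradients.

By (1), $\nabla\rho_c(q)=\sigma(q-\rho_c(q)\mathbf 1)$, and likewise for $c'$. Hence $\sigma(q^0)\ne\sigma(q^1)$ at two points that differ by a multiple of $\mathbf 1$. If $\varphi$ is supported close enough to the origin, continuity gives $g(q^0)\ne g(q^1)$.

By the mean value theorem, some row of the Jacobian of $g$ has nonzero sum at some point $q^*$ between $q^0$ and $q^1$. Every column sums to zero, since the coordinates of $g$ sum to one. ∎

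Renumber the coordinates so that $\Delta=J_{21}-J_{12}>0$, where $J_{ab}=\partial g_a/\partial q_b$. We next realize $g$ with finitely many agents.

**Lemma 8.** *For every $\eta>0$ there are $\alpha>0$ and positive rational vectors $a^1,\dots,a^L$ with the following property. If $p\in[1/2,2]^k$, and each $x^\ell$ is an $\alpha$-response of $x\mapsto f(a^\ell\circ x)$ at $p$, then*

$$\Big\|\frac1L\sum_\ell p\circ x^\ell-g(q^*+\log p)\Big\|_\infty\le\eta^2.$$

*Proof.* For each $L$, choose $L$ points $\zeta$ in a fixed bounded set so that their empirical distributions converge weakly to $\varphi$. Perturb them so that every vector $a=\exp(\zeta-q^*)$ is rational. A bundle $x$ is an $\alpha$-response of $f(a\circ\cdot)$ at $p$ exactly when $a\circ x$ is an $\alpha$-response of $f$ at $\exp(q^*+\log p-\zeta)$. The two bundles have the same money vector.

Suppose the claim fails for every $L$ with $\alpha=1/L$, at prices $p^L$. Along a subsequence, $p^L\to p$, and the empirical distributions of the pairs ($\zeta$, money vector) converge weakly to a measure $\nu$. Each point $(\zeta,y)$ in the support of $\nu$ is a limit of such pairs. By Lemma 5, $y=\sigma(q^*+\log p-\zeta)$ whenever the right side is defined.

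The first marginal of $\nu$ has density $\varphi$, so by Lemma 6 this equality holds $\nu$-almost surely. Thus the average money vectors converge to $g(q^*+\log p)$. Since $g$ is continuous, this is a contradiction. ∎

**Lemma 9 (A mixed optimum).** *There is a regular price $p^*$ whose response $x^*$ has at least two positive coordinates.*

*Proof.* Suppose not. Let $t_j(c)=R(e_j,c)$, where $e_j$ is the $j$th unit vector. By (1), $R(p,c)=\max_jp_jt_j(c)$ for almost every $p>0$, and by continuity for all $p\ge0$. Since $f$ is not homothetic, some ratio $t_i/t_j$ is not constant.

Both functions are positive and concave. So at some $c_0$ they are both differentiable, with different logarithmic derivatives. Take $p=e_i/t_i(c_0)+e_j/t_j(c_0)$. Then $R(p,\cdot)$ is the maximum of two functions that agree at $c_0$ and have different slopes there. Its right derivative at $c_0$ exceeds its left derivative, which contradicts concavity. ∎

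### 5.2 Agent and Chore Sets

Let $\eta\in(0,1/10)$ be a small rational constant. Constants in $O(\cdot)$ depend only on $f$. Terms $o(\cdot)$ refer to $\eta\to0$, uniformly over games and equilibria.

**Chores.** There is a *reference chore* $0$ with supply $n-NS$, and there are chores $1,\dots,N$ with integer supply $S$. The latter consist of one *active* chore for each $v\in V$, and $O(|V|)$ *pinned* chores. Put $\eta_j=\eta$ for active chores and $\eta_j=0$ for pinned chores. Write $r_j=p_j/p_0$.

**Agents.** Each agent *lists* a subset of $\{1,\dots,N\}$. One unit of any other chore in $\{1,\dots,N\}$ enters her disutility as four units of chore $0$. It therefore suffices to specify her disutility on chore $0$ and her listed chores. There are three kinds of agents.

- *Coupling agents* are specified in Section 5.4. Each lists at least one chore, and at most $T$ of them list any given chore.
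- Each chore $j\ge1$ has $10S$ *staircase agents*. They list only $j$ and have disutility $x_0+\theta x_j$, with individual thresholds $\theta\in[1-\eta_j,1+\eta_j]$.
- All remaining agents are *fillers*. They list nothing and have disutility $x_0$.

Let $C\ge1$ be such that, for every agent, any bundle no worse than three units of a single chore has all coordinates at most $C$. We will choose the coupling agents first. Then we choose $S,n,\varepsilon,\delta$ so that

$$S\ge4CT,\qquad n\ge100CNS,\qquad \varepsilon\le\min(\eta^2,\,c_1/S),\qquad\delta=\varepsilon^2/n,\tag{2}$$

where $c_1$ is a sufficiently small absolute constant. From now on, $(p,x)$ is an arbitrary $(\varepsilon,\delta)$-CEEI of this market. We repeatedly use that a trade which leaves an agent's disutility unchanged gains her at most $\delta$.

### 5.3 Price Regulation and the Threshold Property

**Lemma 10 (Price regulation).** *We have $|r_j-1|\le\eta_j+\varepsilon$ for all $j\ge1$, and*

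$$p_0=\frac{1+O(\varepsilon)}{1+\frac Sn\sum_{j\ge1}(r_j-1)}.\tag{3}$$

*In particular, all prices lie in $[0.8,1.2]$. Each agent does at most $5\delta$ units of unlisted chores in total.*

*Proof.* Clearing and earning give $\sum_js_jp_j=(1+O(\varepsilon))n$. The supplies sum to $n$, and $s_0\ge0.99n$. So the largest price is at least $1/2$, and $p_0\le1.1$. Three units of the most expensive chore earn more than $1+\varepsilon+\delta$. Thus every agent prefers her own bundle to those three units, and all her coordinates are at most $C$.

There are at most $11NS$ non-fillers, and together they do at most $0.11n$ units of chore $0$. Hence some filler does at least half a unit of it. She could trade this half unit for $1/8$ unit of any other chore. Therefore $p_j\le4p_0+8\delta$ for all $j$. It follows that $p_0\ge1/10$ and that all prices are at most $5$.

Consider a staircase agent of chore $j$ with threshold $\theta$. We record two facts.

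- **(A)** If $r_j\ge\theta+\varepsilon$, she earns $1+O(\varepsilon)$ on $j$. Per unit of disutility, $j$ pays at least $p_0(1+\varepsilon/1.1)$ and every other chore pays at most $p_0+2\delta$. The ratio is at least $1+\varepsilon/2$, so she earns at most $2\delta/\varepsilon$ elsewhere.
- **(B)** If $r_j\le\theta-\varepsilon$, she does at most $10\varepsilon/n$ units of $j$. Indeed, trading a unit of $j$ for $\theta$ units of chore $0$ gains at least $\varepsilon/10$.

Suppose $r_j>1+\eta_j+\varepsilon$. By (A), the staircase agents earn at least $9S$ on $j$. Clearing allows at most $5(1+\varepsilon)S$, a contradiction.

In particular, $r_j\le2$ for all $j$. Trading a unit of an unlisted chore for four units of chore $0$ therefore gains at least $1/5$. This proves the last claim of the lemma.

Suppose $r_j<1-\eta_j-\varepsilon$. The coupling agents who list $j$ do at most $CT\le S/4$ units of it. By (B) and the last claim, all other agents together do at most $10\varepsilon$ units. This contradicts clearing.

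Finally, (3) follows from $\sum_js_jp_j=p_0\big(n+S\sum_{j\ge1}(r_j-1)\big)$. ∎

For an active chore $v$, define

$$\xi_v=\begin{cases}-\eta&\text{if }r_v-1\le-\eta+\varepsilon,\\ \eta&\text{if }r_v-1\ge\eta-\varepsilon,\\ r_v-1&\text{otherwise.}\end{cases}$$

Then $|r_v-1-\xi_v|\le\varepsilon$. The reduction outputs $z=\xi/\eta$. Let $G_v$ be the money earned on $v$ by the coupling agents who list it, and put

$$E_v=G_v+Sr_v(1-p_0).$$

**Lemma 11 (Threshold property).** *Let $B_v$ be an affine function of one variable whose coefficients are rational and at most $S/2$ in absolute value. One can compute thresholds for the staircase agents of $v$ such that every $(\varepsilon,\delta)$-CEEI satisfies*

$$E_v-B_v(\xi_v)>2\implies\xi_v=-\eta,\qquad E_v-B_v(\xi_v)<-2\implies\xi_v=\eta.$$

*Proof.* Let $U(t)=S(1+t)-B_v(t)$. Its slope lies in $[S/2,3S/2]$, and its values on $[-1/5,1/5]$ lie in $[0,2S]$. For $h=1,\dots,10S$, let $\theta_h-1$ be the point of $[-\eta,\eta]$ nearest to $U^{-1}(h)$. Let $Y$ be the money these agents earn on $v$.

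If $\xi_v>-\eta$, then every $h\le U(r_v-1-\varepsilon)$ has $\theta_h\le r_v-\varepsilon$. By (A), $Y\ge U(\xi_v)-1-O(S\varepsilon)$.

If $\xi_v<\eta$, then every $h\ge U(r_v-1+\varepsilon)$ has $\theta_h\ge r_v+\varepsilon$. By (B), $Y\le U(\xi_v)+O(S\varepsilon)$.

Agents who do not list $v$ earn $O(n\delta)=O(\varepsilon)$ on it. So clearing gives $Y+G_v=Sr_vp_0+O(S\varepsilon)$, that is,

$$E_v-B_v(\xi_v)=U(\xi_v)-Y+O(S\varepsilon).$$

Both implications follow, since $S\varepsilon\le c_1$. ∎

For quantities attached to $v$, we write $\equiv$ for equality up to an affine function of $\xi_v$ alone, whose rational coefficients the reduction can compute before choosing $S$. We will introduce a scale $\Lambda\ge\eta^{-2}$ and arrange that

$$E_v\equiv\Lambda\sum_uW_{vu}\xi_u+\Lambda\cdot o(\eta)\qquad\text{for all }v\in V.\tag{4}$$

**Observation 12.** *Suppose (4) holds and $\eta$ is a small enough constant. Let $B_v$ be the affine function omitted in (4), minus $\Lambda\eta b_v$. If its coefficients are at most $S/2$ in absolute value, the thresholds of Lemma 11 make $z$ a solution of the polymatrix game.*

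*Proof.* We have $E_v-B_v(\xi_v)=\Lambda\eta\,(\Pi_v(z)+o(1))$ and $\Lambda\eta\ge1/\eta$. For small $\eta$, this exceeds $2$ when $\Pi_v(z)>\mu$, and is below $-2$ when $\Pi_v(z)<-\mu$. ∎

### 5.4 The Coupling Agents

A *block* is a finite list of coupling agents. Its *yield* on $v$ is the average money its members earn on $v$. Adding a block of size $L'$ *with weight* $w\ge0$ means adding $\lfloor w/L'\rfloor$ copies of it. These copies earn $w$ times their average yield, up to $O(L')$.

Throughout this subsection we assume $|p_0-1|\le\eta^2$. Let $H\ge\eta^{-2}$ be an integer, and assume $\varepsilon\le1/H$. Both constructions will satisfy these assumptions.

**Skew block.** Take $\alpha,a^1,\dots,a^L$ from Lemma 8, and assume $\varepsilon\le\alpha/2$. The skew block on an ordered pair $(u,v)$ has $k$ *designated* chores: first $u$, then $v$, then $k-2$ new pinned chores. Copies of the block share these chores. Agent $\ell$ has disutility $f(a^\ell\circ x)$ on them. We will extend her disutility to the other chores so that

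$$\text{she earns at most }\alpha/2\text{ outside her designated chores.}\tag{5}$$

By monotonicity, the designated part of her bundle is then an $\alpha$-response. By Lemma 10, the log-prices of the designated chores are $(\xi_u,\xi_v,0,\dots,0)+O(\eta^2)$. Lemma 8 and Taylor's theorem give the yields

$$\begin{aligned}\text{on }u:&\quad g_1(q^*)+J_{11}\xi_u+J_{12}\xi_v+O(\eta^2),\\ \text{on }v:&\quad g_2(q^*)+J_{21}\xi_u+J_{22}\xi_v+O(\eta^2).\end{aligned}$$

Replace $g(q^*)$ and $J$ by rationals within $\eta^2$, and update $\Delta$. The estimates remain valid, and $\Delta$ stays bounded away from zero.

For each entry $W_{vu}\ne0$, add a skew block with weight $\Lambda|W_{vu}|/\Delta$. Place it on $(u,v)$ if $W_{vu}>0$, and on $(v,u)$ otherwise. In either case, the coefficient of $\xi_u$ in the money on $v$, minus the coefficient of $\xi_v$ in the money on $u$, equals $\Lambda W_{vu}$. Hence, if $\Lambda\eta^2\ge L$, the money earned on $v$ by the skew blocks that designate it is

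$$\equiv\Lambda\sum_u(W_{vu}+Q_{vu})\xi_u+O(\Lambda\eta^2).\tag{6}$$

Here $Q$ is a known rational *symmetric* matrix, supported on the edges of the graph. Its entries are bounded in absolute value by a positive integer $\bar Q$ that depends only on $f$. It remains to cancel $Q$.

**Substitute block.** This block on $\{u,v\}$ has $H^2$ agents, who list $u$ and $v$. Their disutilities are $x_0+d_ux_u+d_vx_v$, for all $d_u,d_v\in\{2/H,4/H,\dots,2\}$.

**Lemma 13.** *The yield of the substitute block on $v$ is*

$$\frac{1+\xi_v}2-\frac{(1+\xi_u)(1+\xi_v)}8+O(1/H),$$

*and symmetrically on $u$.*

*Proof.* An agent compares the rates $1$, $r_u/d_u$ and $r_v/d_v$. Unlisted chores have rate below $1/2$. Outside three strips of width $O(1/H)$ in the $(d_u,d_v)$-square, the best rate beats all others by a factor $1+1/H$. The strips contain $O(H)$ agents.

Every other agent earns at most $H\delta$ outside her best chore, and so earns $1+O(1/H)$ on it. Chore $v$ is best when $d_v<r_v$ and $d_u>d_vr_u/r_v$. This region occupies the fraction

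$$\frac14\int_0^{r_v}\Big(2-\frac{t\,r_u}{r_v}\Big)dt=\frac{r_v}2-\frac{r_ur_v}8$$

of the square. It contains the same fraction of the grid, up to $O(1/H)$. ∎

**Complement block.** This block is used only for Theorem 1. Take $p^*$ and $x^*$ from Lemma 9. Since $x^*$ has two positive coordinates, there is $d\ne0$ with $p^*\cdot d=0$ and $x^*\pm d\ge0$. Let $y$ and $y'$ be nonzero, nonnegative rational vectors within $\eta$ of $x^*+d$ and $x^*-d$, respectively.

The block on $\{u,v\}$ has $H$ agents, who list $u$ and $v$. Agent $h$ has parameter $\tau=1-\eta+2\eta h/H$ and disutility

$$f(ty+t'y'),\qquad\text{where }\ t=x_u+\frac{x_0}{2\tau},\quad t'=x_v+\frac{x_0}{2\tau}.$$

For her, a unit of chore $0$ is the same as $1/(2\tau)$ units each of $u$ and $v$.

**Lemma 14.** *The yield of the complement block on each of $u$ and $v$ is*

$$\frac14+\frac{\xi_u+\xi_v}{8\eta}+o(1).$$

*Proof.* Fix an agent. The bundle with $t$ units of $u$ and $t'$ units of $v$ is no worse than her own, and earns the same up to $O(\eta)$. So it is an $O(\eta)$-response of $(t,t')\mapsto f(ty+t'y')$ at prices $(p_u,p_v)=(1,1)+O(\eta)$.

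As $\eta\to0$, this function converges to $f\big(t(x^*+d)+t'(x^*-d)\big)$, uniformly on compact sets. Because $X(p^*)=\{x^*\}$, the only $0$-response of the limit at prices $(1,1)$ is $(1/2,1/2)$. By Lemma 5, both $t$ and $t'$ equal $1/2+o(1)$. In particular, $x_u-x_v=o(1)$.

Let $\bar r=(r_u+r_v)/2$. There are two cases.

- If $\bar r\ge\tau+\varepsilon$, trading chore $0$ for the pair gains $\Omega(\varepsilon)$ per unit. So $x_0=O(\delta/\varepsilon)$, and she earns $1/2+o(1)$ on each of $u$ and $v$.
- If $\bar r\le\tau-\varepsilon$, the reverse trade shows that $\min(x_u,x_v)=O(\delta/\varepsilon)$. So she earns $o(1)$ on each.

A fraction $O(\varepsilon/\eta+1/H)=O(\eta)$ of the agents is in neither case. The fraction in the first case is $\frac12+\frac{\xi_u+\xi_v}{4\eta}+O(\eta)$. ∎

### 5.5 Constant Error: Proof of Theorem 1(b)

Each skew agent lists her designated chores, and treats a unit of chore $0$ as four units of her first designated chore. By Lemma 10, trading away chore $0$ gains her at least $2$ per unit. So she earns $O(\delta)$ outside her designated chores, and (5) holds for small $\varepsilon$.

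Let $H=\lceil\eta^{-2}\rceil$, and choose a constant $\Lambda$ with $\Lambda\eta^2\ge\max(L,H^2)$. For each edge $\{u,v\}$, add one more block:

- if $Q_{uv}>0$, a substitute block with weight $8\Lambda Q_{uv}$;
- if $Q_{uv}<0$, a complement block with weight $8\Lambda\eta|Q_{uv}|$.

By Lemmas 13 and 14, in both cases the money this block earns on $v$ is $\equiv-\Lambda Q_{uv}\xi_u+\Lambda\cdot o(\eta)$. Adding (6) gives

$$G_v\equiv\Lambda\sum_uW_{vu}\xi_u+\Lambda\cdot o(\eta).$$

Fix $\eta$ small enough for Observation 12. The graph has bounded degree, and the blocks are fixed. So $T$, $C$ and the coefficients of all $B_v$ are bounded independently of the game.

Choose a large enough constant $S$, then a small enough constant $\varepsilon$, and set $n=\lceil100CNS/\varepsilon\rceil$. Then (2) holds, and (3) gives $p_0=1+O(\varepsilon)$. Thus the assumptions of Section 5.4 hold, and $Sr_v(1-p_0)=O(1)$. This proves (4).

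The market has $O(|V|)$ chores, and $n$ is at most a constant times $|V|$. Every agent's preferences are represented by $f(Ax)$ for a nonnegative rational matrix $A$ with no zero column. The market and the decoded vector $z$ are computable in polynomial time. Observation 12 completes the proof. ∎

### 5.6 Symmetric Families: Proof of Theorem 2(b)

Let $H=\lceil N/\eta^2\rceil$, $\Lambda=\lceil\max(L,NH^2)/\eta^2\rceil$ and $\kappa=\Lambda\bar Q$.

**Skew agents.** Agent $\ell$ of a skew block now lists all of the chores $1,\dots,N$. Her disutility is $F_{N+1}(a\circ x)$. The vector $a$ equals $a^\ell$ on her designated chores, and equals a large number $M$ on all others, including chore $0$. Let $a_{\min}$ and $a_{\max}$ be the extreme entries of $a^1,\dots,a^L$, and take $M\ge a_{\max}$.

We have $F_{N+1}(a\circ x)\ge F_1(a_jx_j)$, and $F_1$ is strictly increasing. So a bundle no worse than three units of a single chore has coordinates at most $3M/a_{\min}$. Hence $C$ is polynomial in $M$ and $H$.

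By Lemma 10, her equilibrium bundle is no worse than three units of a designated chore. She therefore does at most $3a_{\max}/M$ units of each non-designated chore. Choose $M$, polynomial in $N$, so that all skew agents together earn at most $\min(1,\alpha/2)$ outside their designated chores. Then (5) holds, and (6) describes the money earned on $v$ by all skew agents.

**Substitute blocks.** For *every* pair of distinct active chores $u,v$, add a substitute block with weight $8(\kappa+\Lambda Q_{uv})\ge0$. The grid and rounding errors on $v$ total $O(N\Lambda/H+NH^2)=O(\Lambda\eta^2)$. By Lemma 13, the money these blocks earn on $v$ is

$$\equiv-(1+\xi_v)\sum_{u\ne v}(\kappa+\Lambda Q_{uv})\xi_u+O(\Lambda\eta^2).\tag{7}$$

**Walras' law.** Let $S$ be a large multiple of $\kappa$, and set $n=S^2/\kappa$ and $\varepsilon=1/n$. Expanding (3) gives

$$S(1-p_0)=\kappa\sum_{u\in V}\xi_u+O\Big(S\varepsilon+\kappa N\varepsilon+\frac{\kappa^2N^2}{S}\Big).$$

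The numbers $T,C,\kappa,H$ and the coefficients of the $B_v$ are polynomially bounded in $N$, and do not depend on $S$. Also $S\varepsilon=S/n=\kappa/S$. So a large enough polynomial $S$ satisfies (2), the assumptions of Section 5.4 and the coefficient bound of Observation 12. It also makes the error above $O(1)$.

Multiply by $r_v=1+\xi_v+O(\varepsilon)$. The term $u=v$ contributes $\kappa\xi_v+O(\Lambda\eta^2)$, so

$$Sr_v(1-p_0)\equiv\kappa(1+\xi_v)\sum_{u\ne v}\xi_u+O(\Lambda\eta^2).\tag{8}$$

Now add (6), (7) and (8). The terms with $\kappa$ cancel exactly. The terms with $Q$ leave $-\Lambda\xi_v\sum_uQ_{uv}\xi_u$, which is $O(\Lambda\eta^2)$ because $v$ has at most three neighbors. This proves (4).

The market lies in $\mathcal S(F)$ and has polynomial size, and $\delta=\varepsilon^2/n=1/n^3$. Observation 12 completes the proof. ∎

The number of nonlinear agents does not depend on $S$. So for every fixed $c>0$, Theorem 2(b) holds even when at most $n^c$ agents are nonlinear.
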